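# A Cube Root Law for the Annealed Competitive Layer Model on a Closed Contour

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long a contour the competitive layer model (CLM) can bind into one group by self-inhibitory annealing. We consider a uniform, densely sampled closed contour of length $N$, with exponentially decaying excitation, global inhibition $k\le 1/N$, and strong vertical coupling. If $kN^3\le4$ and $N\ge7$, slow annealing binds the contour. If $kN^3$ exceeds a constant and there are at least $Nk^{1/3}$ layers, every slow annealing run cuts it into nearly equal arcs of length of order $k^{-1/3}$. Further cooling never changes their number. The optimal length at low temperature is of order $k^{-1/2}$, so annealing can return arbitrarily many fragments of a contour whose optimal grouping is a single group. The constants do not depend on the number of layers or on the descent dynamics. The proof rests on a classification of the attractors of low energy.

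## 1 Introduction

Energy-based models of feature binding need some protection against poor local minima. Deterministic annealing provides it by starting from a convex energy and gradually removing the convex term (Peterson & Söderberg 1989; Rose, Gurewitz, & Fox 1990). Wersing, Steil, & Ritter (2001) realized this idea in the CLM by a decreasing self-inhibition $T$. Their test case is a circle of edge elements, held together by local excitation, with a weak global inhibition $k$ added to separate different contours. From the eigenmodes of the lateral interaction they concluded that annealing promotes coherence, provided $k$ is small.

That analysis ends when the first activity reaches zero. Later work on the CLM and related networks gives conditions for boundedness (Wersing, Beyn, & Ritter 2001) and characterizes stable states (Wersing 2001; Hahnloser, Seung, & Slotine 2003). It does not determine which grouping of a long contour annealing selects.

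The closest results concern statics. For hard assignments the energy is that of the constant Potts model (Traag, Van Dooren, & Nesterov 2011), and its preferred length $k^{-1/2}$ corresponds to the resolution limit of Fortunato & Barthélemy (2007). In two-phase models with long-range repulsion, the preferred period scales differently near and far from the transition (Leibler 1980; Ohta & Kawasaki 1986). In one dimension their ground states are periodic (Müller 1993) and coexist with many periodic local minima (Ren & Wei 2003). One-dimensional interfaces also interact exponentially weakly (Carr & Pego 1989). These facts suggest that a pattern formed early may persist. We know of no result that follows annealing from the uniform state to the final grouping with an unrestricted number of competing layers.

Here we do so for the closed contour. We show that the number of groups is fixed just below the critical temperature, at a length scale different from the optimal one.

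Section 2 defines the model and Section 3 states the theorems. Section 4 compares the outcome with the optimal grouping and transfers it to finite networks. Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 The CLM on a closed contour

### 2.1 Architecture and Energy

The features fill the circle $\mathbb R/N\mathbb Z$ and all have input 1. In each of $L\ge2$ layers the lateral interaction is $f(r-r')-k$, where $k>0$ and $f(r)=\frac12e^{-|r|}$ is wrapped around the circle. Thus $N$ is measured in units of the excitation range, and $kN$ is the ratio of total inhibition to total excitation.

We work in the limit of strong vertical coupling and return to finite coupling in Section 4.2. A *state* is then a measurable function $x(r)$ with values in the simplex $\Sigma=\{x_\alpha\ge0,\ \sum_\alpha x_\alpha=1\}$, whose vertices we denote by $e_\alpha$. Layer $\alpha$ is *active* where $x_\alpha>0$. Its *mass* is $m_\alpha=\int x_\alpha$ and its lateral feedback is $F_\alpha=f*x_\alpha$. With self-inhibition $T\le1$ the energy is

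$$E_T(x)=\frac T2\|x\|^2-\frac12\langle x,F\rangle+\frac k2|m|^2+\frac{(1-T)N}2. \tag{1}$$

The last term is a normalizing constant. Throughout we write

$$\varepsilon=1-T,\qquad w=\varepsilon^{-1/2},\qquad \omega=\sqrt{\varepsilon/T}.$$

### 2.2 Attractors and Slow Annealing

For $T>0$, every local minimum of (1) in $L^2$ satisfies

$$Tx_\alpha=\max(0,\;F_\alpha-km_\alpha-u) \tag{2}$$

with a columnar inhibition $u(r)$. It also satisfies

$$Q(v,v)+k\Big|\int v\Big|^2\ge0,\qquad Q(v,\bar v)=T\langle v,\bar v\rangle-\langle v,f*\bar v\rangle, \tag{3}$$

for all *admissible* $v$, meaning that $\sum_\alpha v_\alpha=0$ and that $v_\alpha=0$ where $x_\alpha=0$. We call any state satisfying (2) and (3) an *attractor*.

A *slow annealing run* consists of temperatures $1=T_0>T_1>\dots>T_p>0$ with $T_i-T_{i+1}\le k/(50N)$, and attractors $x^i$ at $T_i$, such that

i) $E_{T_{i+1}}(x^{i+1})\le E_{T_{i+1}}(x^i)$;

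ii) $x^i$ and $x^{i+1}$ lie in a set of states, connected in the weak $L^2$ topology, on which $E_{T_{i+1}}\le E_{T_{i+1}}(x^i)+k/50$.

Any continuous descent to an attractor qualifies, even with small uphill perturbations to leave saddles. The temperature steps may be arbitrarily small. Runs exist for every such schedule: the component of $x^i$ in the sublevel set of ii) is weakly compact, and a minimizer on it is a local minimum.

## 3 Theoretical Analysis

### 3.1 Coherence and Fragmentation

Short contours are bound as intended.

**Theorem 1.** *If $N\ge7$ and $kN^3\le4$, then in every slow annealing run $x^i$ assigns the whole contour to one layer whenever $T_i\le1-4kN$.*

Our main result describes long contours.

**Theorem 2.** *There are absolute constants $A,C,C_0$ with the following property. Put $\ell_0=\max(k^{-1/3},N/L)$ and suppose that $kN\le1$ and $N\ge C_0\ell_0$. Then for every slow annealing run there is an integer $n\ge2$ with*

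$$\ell_0/A\le N/n\le A\ell_0$$

*such that, at all temperatures $T_i\le1-Ak\ell_0$,*

*i) the same $n$ layers are nonzero, each with mass within $1/2$ of $N/n$;*

*ii) each of them equals 1 on an arc of length $N/n-Cw$ and vanishes outside an arc of length $N/n+Cw$.*

The number of groups is therefore of order $\min(L,Nk^{1/3})$. Up to the scale $Nk^{1/3}$, additional layers produce additional fragments.

### 3.2 Origin of the Cube Root

The exponent has a heuristic explanation. A smooth bump of activity of length $\ell$ receives feedback of about $1-\ell^{-2}-k\ell$ per unit amplitude, up to constants. The first bumps to overcome the self-inhibition thus have $\ell\sim k^{-1/3}$. At low temperature the energy per unit length is instead about $\ell^{-1}+k\ell$, which favours $\ell\sim k^{-1/2}$.

The proof does not follow individual bifurcations. It first shows that attractors cannot stay soft, however many layers share a column. This forces the energy of the run well below that of the uniform state. The next theorem then identifies the state. It involves the energy of one group boundary,

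$$\sigma(T)=\tfrac12\big(\varepsilon+\sqrt{\varepsilon T}\,\arcsin\sqrt T\big).$$

**Theorem 3.** *There are absolute constants $\eta_0,C>0$ such that the following holds for $0<\eta\le\eta_0$ and $0<T<1$. Let $x$ be an attractor with $n\ge2$ nonzero layers and put $\ell=N/n$. If $E_T(x)\le\eta N\varepsilon$ and $k\le\eta\varepsilon^{3/2}$, then*

*i) $\ell\ge w/(C\eta)$, and $u\ge\varepsilon/5$ everywhere;*

*ii) each nonzero layer has $m_\alpha\ge\ell/2$ and $|m_\alpha-\ell|\le e^{-\ell/2}/k$, equals 1 on an arc of length $m_\alpha-Cw$, and vanishes outside an arc of length $m_\alpha+Cw$;*

*iii) $E_T(x)\le n\sigma(T)+kN^2/(2n)+4Ne^{-\ell/4}$.*

To remove one of these arcs the network must first make the masses unequal. This costs inhibition energy and gains almost nothing until two boundaries meet. The resulting barrier persists at all lower temperatures.

## 4 Application to Contour Grouping

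### 4.1 Comparison with the Optimal Grouping

We write $\asymp$ for equality up to absolute constant factors.

**Corollary 1.** *Let $N\ge2$, $kN\le1$ and $0<T\le1/2$.*

*i) If $kN^2\le1/64$, the single group minimizes $E_T$.*

*ii) If $kN^2\ge1$ and $L\ge N\sqrt k$, then $\min E_T\asymp N\sqrt k$. Equal arcs of length $\asymp k^{-1/2}$ attain this order.*

*iii) If $L\ge Nk^{1/3}\ge C_0$, every slow annealing run that ends at $T$ has final energy $\asymp Nk^{1/3}$.*

*iv) If $L\ge N\sqrt k\ge C_0$, every slow annealing run with the weaker inhibition $k^{3/2}$ that ends at $T$ gives a state whose energy, evaluated with inhibition $k$, is $\asymp\min E_T$.*

For example, let $k=1/(64N^2)$, with $N$ large and enough layers. Annealing then returns about $N^{1/3}$ fragments, although the intact contour is optimal. Part iv) gives a remedy on this input: anneal with $k^{3/2}$ in place of $k$.

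### 4.2 Finite Networks

Consider the original CLM with $M$ features at spacing $a=N/M$, inputs $h_r=1$, lateral weights $a(f(r-r')-k)$ and vertical couplings $J_r=I_r^{\alpha\beta}=J$. View its states as step functions. Up to the factor $a$ and a constant, its energy is (1) with the sampled kernel, plus $\frac J2\int(\sum_\alpha x_\alpha-1)^2$. Define runs as before, using local minima of this energy.

**Corollary 2.** *Fix $N,k,L$ as in Theorem 2, and fix a temperature schedule as in Section 2.2. For all sufficiently large $M$ and $J$, every run of the finite network satisfies statement i) of Theorem 2, with the same bounds on $n$ and with $1$ in place of $1/2$.*

## 5 Discussion

### 5.1 Binding Properties

With enough layers, three lengths govern coherence. By (2), a bound contour remains an attractor at low temperature up to length about $1/k$. It is optimal up to length of order $k^{-1/2}$. Slow annealing finds it only up to length of order $k^{-1/3}$. Slower cooling cannot extend the last range, because Theorem 2 holds for arbitrarily fine schedules.

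### 5.2 Limitations

We have not determined the best constants, and Theorem 2 requires $L\ge C_0$. The proof uses the exponential kernel, the uniform input and the one-dimensional geometry. Corollary 2 gives no explicit thresholds for $M$ and $J$. In particular, it does not cover vertical coupling close to the stability margin. We do not treat a ground layer, coarse schedules, or noise strong enough to cross the barriers.

## Appendix A: Proof of Theorems

The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### A.1 Basic Estimates

For every state, $F''=F-x$ and

$$F(r)\pm F'(r)=\int_0^\infty e^{-t}x(r\pm t)\,dt\in\Sigma. \tag{4}$$

In particular $|F_\alpha'|\le\min(F_\alpha,1-F_\alpha)$. The energy is $E_T=G+\varepsilon P+I$, where

$$G=\tfrac12\int\big(|F'|^2+|F-x|^2\big),\qquad P=\tfrac12\int(1-|x|^2),\qquad I=\tfrac k2|m|^2 .$$

For $g,z\in[0,1]$ and $\kappa\ge0$ put

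$$V(g,z)=\tfrac12(g-z)^2+\tfrac\varepsilon2z(1-z),\qquad U_\kappa(g)=\min_z\,[V(g,z)+\kappa z],\qquad U=U_0.$$

Then $E_T=\sum_\alpha\Phi(x_\alpha)+I$, with $\Phi(x_\alpha)=\int\big(\frac12F_\alpha'^2+V(F_\alpha,x_\alpha)\big)$.

The minimizing $z$ is $(g-\kappa-\varepsilon/2)/T$, clipped to $[0,1]$. The function $U$ is symmetric about $1/2$. It equals $g^2/2$ on $[0,\varepsilon/2]$ and $\varepsilon/8-\omega^2(g-\frac12)^2/2$ on $[\varepsilon/2,1/2]$. For $g\le1/2$ we have

$$\tfrac14\min(g^2,\varepsilon g)\le U(g)\le \tfrac12g^2,\qquad U(g)\ge\tfrac\varepsilon2g^2,\qquad V(g,z)\ge\tfrac{\varepsilon}{32}z. \tag{5}$$

For the last inequality, distinguish $z\le3/4$ from $z>3/4$. Integration gives $\sigma=2\int_0^1\sqrt{2U}$. Hence $\sigma\le\sqrt\varepsilon$, and $\sigma$ increases with $\varepsilon$.

Now let $x$ be an attractor with $0<T<1$. By (2), $x$ and $u$ are Lipschitz. Put $\kappa_\alpha=km_\alpha$, $y_\alpha=\kappa_\alpha+u$ and $Y_\alpha=\min(F_\alpha,y_\alpha)=F_\alpha-Tx_\alpha$. Then

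$$TF_\alpha''+\varepsilon F_\alpha=Y_\alpha,\qquad \sum_\alpha Y_\alpha=\varepsilon. \tag{6}$$

The derivative $x'$ is admissible. Differentiating (2) gives

$$Q(x',v)=0\quad\text{for all admissible }v. \tag{7}$$

**Lemma 1.** *If $r^*$ minimizes $u$, then $Y_\alpha(r^*)\le\varepsilon\max_\pm F_\alpha\big(r^*\pm\frac{\pi}{2\omega}\big)$ for each $\alpha$. Everywhere on the circle,*

$$\sum Y_\alpha^+\le2\varepsilon,\qquad \sum|F_\alpha''|\le8\varepsilon,\qquad \sum|F_\alpha'|\le6\sqrt\varepsilon,\qquad F_\alpha'^2\le16\varepsilon F_\alpha.$$

*Proof.* Suppose $b=Y_\alpha(r^*)>0$. After a translation and reflection, $r^*=0$ and $F_\alpha'(0)\ge0$. We have $y_\alpha\ge b$ everywhere. Let $b'>0$ be the smaller of $b$ and the minimum of $F_\alpha$ on $[0,\frac\pi{2\omega}]$. On this interval (6) gives

$$F_\alpha(t)\ge b\cos\omega t+(b'/\varepsilon)(1-\cos\omega t).$$

Evaluation at the minimum excludes $b'<b$. Taking $t=\pi/(2\omega)$ proves the first claim.

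Thus $\sum Y_\alpha^+(r^*)\le2\varepsilon$, and $\sum Y_\alpha^-(r^*)\le\varepsilon$ by (6). Each $Y_\alpha^-=y_\alpha^-$ is largest at $r^*$, so both bounds hold everywhere. The bound on $F''$ follows from (6) if $T\ge1/2$, and from $\sum|F_\alpha-x_\alpha|\le2$ otherwise. Taylor's formula and $F_\alpha\ge0$ give the last two bounds. ∎

In particular, a layer is active wherever $F_\alpha>2\varepsilon$.

**Lemma 2.** *If two layers are both active on an interval of length $\tau/\omega\le N$, then $T\le(\pi/\tau)^2+\tau k/\omega^3$.*

*Proof.* Insert $v=\phi\,(e_\alpha-e_\beta)$ into (3), where $\phi$ is a half sine wave on the interval. Use the Cauchy–Schwarz inequality for $\int\phi$. Use also $\|\phi\|^2-\langle\phi,f*\phi\rangle\le\|\phi'\|^2$, which holds because $\hat f(\xi)=1/(1+\xi^2)$. ∎

### A.2 Escape from Soft Assignments

**Lemma 3.** *For every $\eta>0$ there are $\delta>0$ and $C_\eta\ge1$, independent of $L$, such that every attractor with $\varepsilon\le\delta$, $k\le\delta\omega^3$ and $N\omega\ge1/\delta$ satisfies $P\le3\eta N+C_\eta G/\varepsilon$.*

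*Proof.* We use the variable $s=\omega r$ and write $\hat y=y/\varepsilon$ and $\hat Y=Y/\varepsilon$. Then $F''+F=\hat Y$. Consider a window $D$ of length $12\pi$, say $D=[-6\pi,6\pi]$, with $\int_D|F'|^2ds\le\delta$. We claim that some layer has $F_\alpha\ge1-2\eta$ on $D$.

The claim implies the lemma. On such windows $\frac12(1-|x|^2)\le2\eta+8\varepsilon$. In a cover of the circle with multiplicity at most two there are at most $CG/(\delta\omega)$ other windows, and each contributes at most $C/\omega$ to $P$.

Suppose the claim fails. We choose $\theta$ small in terms of $\eta$, then $h$ small in terms of $\theta$, and finally $\delta$ small.

*Short layers.* Call a layer long if it is active on some interval of length $\pi+2h$ in $D$, and short otherwise. By Lemma 2, such intervals of different layers start at least $h$ apart. So there are at most $C/h$ long layers.

Each $F_\alpha$ oscillates by at most $C\sqrt\delta$ on $D$. By Lemma 2 again, at most one of them exceeds $2\varepsilon+C\sqrt\delta$ anywhere on $D$. The short layers therefore have total feedback at least $\eta$ at every point of $D$.

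Let $\gamma$ be a short layer of least mass. Let $s_0$ maximize $\hat y_\gamma-F_\gamma/\theta$ on $[-3\pi,3\pi]$, with maximum $\Lambda$. Since $\gamma$ is inactive somewhere in this interval and $\varepsilon\le\theta$, we have $\Lambda\ge0$. By reflection we may assume $s_0\le0$.

*Choice of a typical layer.* Divide $D$ into tiles of length between $h/2$ and $h$. Suppose $\beta$ is inactive somewhere in a tile, and let $t$ maximize $u$ on the tile. Then $Y_\beta(t)$ is at least the minimum of $F_\beta$ on the tile. These minima therefore sum to at most $2\varepsilon$ over all such $\beta$.

For each short $\beta$, take its nearest inactive points weakly to the left and right of $s_0$. Let $a_\beta,b_\beta$ minimize $F_\beta$ on the tiles containing them. Then $b_\beta-a_\beta\le\pi+4h$. For $\varepsilon\le h^2$, Lemma 1 gives

$$\sum_{\beta\text{ short}}\Big[\hat Y_\beta^+(s_0)+\max_D|F_\beta'|+\frac{F_\beta(a_\beta)+F_\beta(b_\beta)}h\Big]\le C.$$

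With $\theta\le\eta/(2C)$, some short $\beta$ has $S:=F_\beta(s_0)>0$ and a bracket of at most $S/(2\theta)$. Write $a=a_\beta$ and $b=b_\beta$. The bound on $F_\beta'$ implies $a\le s_0-\theta$ and $b\ge s_0+\theta$.

Since $Y_\beta(s_0)<S$, layer $\beta$ is active at $s_0$. Hence

$$\hat y_\beta(s_0)=(\kappa_\beta-\kappa_\gamma)/\varepsilon+\Lambda+F_\gamma(s_0)/\theta\le S/(2\theta).$$

All three terms are nonnegative. It follows that $F_\gamma(s_0)\le S/2$ and

$$F_\beta'',\;F_\gamma''\le\hat y_\beta\le(S+F_\gamma)/\theta\quad\text{on }[s_0,s_0+3\pi]. \tag{8}$$

*Two incompatible bounds.* Where $F_\beta>F_\gamma$ we have $Y_\beta\ge Y_\gamma$. So $d=(F_\beta-F_\gamma)^+$ satisfies $d''+d\ge0$ in distributions. Put $t=b-\sqrt h$. Then $\theta\le t-a\le\pi-\sqrt h/2$, and comparison with sinusoids gives

$$d(s_0)\sin(t-a)\le d(a)+d(t).$$

Since $d(s_0)\ge S/2$ and $d(a)\le hS/(2\theta)$, we obtain $d(t)\ge S\sqrt h/10$.

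In particular $F_\gamma(t)<F_\beta(t)\le S$. By (8), the function $q=(\log(S+F_\gamma))'$ satisfies $q'+q^2\le1/\theta$. Hence $q(s)\le\theta^{-1/2}+1/(s-s_0)$, and so $S+F_\gamma\le C_\theta S$ on $[t,t+2\sqrt h]$. The second difference of the nonnegative function $F_\beta$ at $b$, together with (8), now gives

$$F_\beta(t)\le2F_\beta(b)+C_\theta Sh\le C_\theta' Sh.$$

For small $h$ this contradicts the lower bound on $d(t)$. ∎

**Lemma 4.** *For every $\eta>0$ there is $A\ge2$ such that, under the hypotheses of Theorem 2 with $C_0$ large enough, $E_{T_i}(x^i)\le4\eta N\varepsilon_i$ whenever $\varepsilon_i:=1-T_i\ge Ak\ell_0$.*

*Proof.* For $i\ge1$ put $R_i=E_{T_i}(x^i)/(N\varepsilon_i)$ and $\lambda_i=1-\varepsilon_i/\varepsilon_{i+1}$. Descent gives $E_{T_{i+1}}(x^{i+1})\le E_{T_i}(x^i)+(\varepsilon_{i+1}-\varepsilon_i)P(x^i)$. Equivalently,

$$R_{i+1}\le R_i-\lambda_i\,\frac{G(x^i)+I(x^i)}{N\varepsilon_i}.$$

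So $R_i$ is nonincreasing. The energy $E_1$ is convex, so $x^0$ minimizes it and $E_1(x^0)\le kN^2/(2L)$. Since $P\le N/2$, we get $R_i\le1$ once $\varepsilon_i\ge k\ell_0$.

We have $k^{2/3}\le k\ell_0\le1/C_0$ and $Nk^{1/3}\ge C_0$. For large $C_0$, Lemma 3 therefore applies whenever $k\ell_0/\delta\le\varepsilon_i\le Ak\ell_0$. In this range it gives

$$R_{i+1}-3\eta\le\Big(1-\frac{\lambda_i}{2C_\eta}\Big)(R_i-3\eta).$$

Here $\lambda_i\ge\frac12\log(\varepsilon_{i+1}/\varepsilon_i)$. A large $A$ thus brings $R_i$ below $4\eta$, where it stays. ∎

### A.3 Proof of Theorem 3

In this subsection $o(1)$ tends to zero with $\eta$, uniformly in all other data.

**Step 1: a gradient bound for each layer.** Put

$$H_\alpha=V(F_\alpha,x_\alpha)+\kappa_\alpha x_\alpha-\tfrac12F_\alpha'^2,\qquad H=\sum H_\alpha.$$

By (2), $x(r)$ minimizes $\sum[V(F_\alpha,z_\alpha)+\kappa_\alpha z_\alpha]$ over $z\in\Sigma$. Hence $H'=(F-x-F'')\cdot F'=0$. Integration gives

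$$NH=E_T+I-\int|F'|^2,\qquad\text{so}\quad H\le2\eta\varepsilon. \tag{9}$$

Let $z_\alpha$ be the minimizer defining $U_{\kappa_\alpha}(F_\alpha)$. We claim that $x_\alpha\ge z_\alpha$. There are three cases.

- If $x_\alpha=1$, the claim is clear.
- If at least two layers are active, (6) gives $u\le\varepsilon/2$, and the claim follows from (2).
- If only some $\beta\ne\alpha$ is active, add $F_\alpha\le\kappa_\alpha+u$ and $F_\alpha+u\le\varepsilon$. This gives $z_\alpha=0$.

The function $U_{\kappa_\alpha}(F_\alpha)-\frac12F_\alpha'^2$ has derivative $F_\alpha'(x_\alpha-z_\alpha)$. It cannot increase as we follow $F_\alpha$ downhill to a critical point, where it is nonnegative. Hence

$$0\le U_{\kappa_\alpha}(F_\alpha)-\tfrac12F_\alpha'^2\le H_\alpha\le2\eta\varepsilon. \tag{10}$$

This is a layerwise analogue of the scalar bound of Modica (1985).

**Step 2: at most two major layers per column.** Put $\rho=3\sqrt\eta$. Call a layer major where $F_\alpha\ge\rho$ and minor elsewhere. By (5) and (10), no $F_\alpha$ has a critical value in $[\rho,1-\rho]$. A layer that is major somewhere thus has maximum above $1-\rho$. Evaluating (10) there gives $\kappa_\alpha\le4\eta\varepsilon$.

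Two layers that are major at the same point have slopes of opposite sign. Otherwise both would rise forever in one direction, since neither could exceed $1-\rho$. So at most two layers are major at any point.

For $g\le1/2$, Lemma 1 gives $\sum_{F_\alpha\le g}F_\alpha'^2\le24\varepsilon\sqrt g$. With (5), (9) and $H_\alpha\ge0$ we get

$$\sum_{F_\alpha\le g}x_\alpha\le C(\eta+\sqrt g).$$

A layer that is minor at $r$ has $F_\alpha\le\sqrt\rho$ within distance $\frac12\log(1/\rho)$ of $r$. Convolving with $f$ shows that the minor layers at any point have total feedback $o(1)$.

**Step 3: shape of the layers.** Apply Lemma 1 at $r^*$. The layers that are minor at both points $r^*\pm\frac\pi{2\omega}$ contribute at most $o(\varepsilon)$ to $\sum Y_\alpha(r^*)=\varepsilon$. There are at most four other layers, and each contributes at most $u(r^*)+4\eta\varepsilon$. Hence $u\ge\varepsilon/5$.

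Thus $x_\alpha=0$ where $F_\alpha\le\varepsilon/5$, and $x_\alpha=1$ where $1-F_\alpha\le\varepsilon/5$. Moreover, (6) gives

$$g''\ge\min(g,\varepsilon/10)\quad\text{where }g\le1/10, \tag{11}$$

first for $g=F_\alpha$ and then, by summation, for $g=1-F_\alpha$. Where $\frac1{10}\le F_\alpha\le\frac9{10}$, (10) gives $|F_\alpha'|\ge c\sqrt\varepsilon$.

Each nonzero $F_\alpha$ therefore moves monotonically between minima below $\rho$ and peaks above $1-\rho$. In particular all $\kappa_\alpha\le4\eta\varepsilon$. On each monotone stretch,

$$\big|\{\min(F_\alpha,1-F_\alpha)\ge\varepsilon/10\}\big|\le Cw. \tag{12}$$

Each peak contributes at least $c\sqrt\varepsilon$ to $G$. This completes the proof of i).

**Step 4: humps.** A *hump* of $\beta$ is a component of $\{F_\beta>1/10\}$. It contains exactly one peak. Call it *pure* if $x_\beta=1$ at one of its points.

Consider a hump that is not pure, with peak $p$, and put $s=\omega(r-p)$. Here $1-F_\beta>\varepsilon/5$, so $\varepsilon=o(1)$. By (10), $(dF_\beta/ds)^2=F_\beta(1-F_\beta)+o(1)$. By (11), $1-F_\beta$ grows at least quadratically away from the peak. Hence

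$$F_\beta=\tfrac12(1+\cos s)+o(1)\quad\text{for }|s|\le3.$$

By Step 2 and continuity, a single layer $\alpha$ carries $1-F_\beta-o(1)$ on the left, and a single layer $\gamma$ does so on the right.

By (11), an active layer reaches feedback at least $c$ within $s$-distance $1/4$. So only $\alpha,\beta,\gamma$ are active on $[-2,2]$. If $\alpha=\gamma$, this layer and $\beta$ would both be active on all of $[-2,2]$, contrary to Lemma 2. Thus $\alpha\ne\gamma$. Consequently $\alpha$ is inactive on $[\frac14,2]$ and $\gamma$ is inactive on $[-2,-\frac14]$.

**Step 5: sliding a block.** Take two distinct humps, of layers $\beta_1$ and $\beta_2$. Choose in each a cut point $p_i$: a point with $x_{\beta_i}=1$ if the hump is pure, and its peak otherwise.

Let $v=x'$ on the block $(p_1,p_2)$ and $v=0$ elsewhere, with one modification. At a cut that is not pure, put $v=x_\gamma'(e_\gamma-e_{\beta_i})$ for $|s|\le1/4$, where $\gamma$ is the neighbour on the side of the block. Then $v$ is admissible and $\int v=e_{\beta_2}-e_{\beta_1}$. With $\bar v=x'-v$, (7) gives $Q(v,v)=-Q(v,\bar v)$.

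Unroll the circle, keeping one copy of $v$ and all periodic copies of $\bar v$. Consider a copy of $\bar v$ on the left. Let $g$ be the primitive of $v$ vanishing at $-\infty$, and let $\bar g$ be the primitive of that copy vanishing at $+\infty$. Both take values in $\Sigma-e_{\beta_1}$. So $W=-g_{\beta_1}$ and $\bar W=-\bar g_{\beta_1}$ satisfy $g(r)\cdot\bar g(r')\ge W(r)\bar W(r')\ge0$.

Since $(f*\bar g)''=f*\bar g-\bar g$, this copy contributes

$$\int\big(g\cdot\bar g-Tg'\cdot\bar g'-g\cdot f*\bar g\big)$$

to $-Q(v,\bar v)$. For every copy except the adjacent one, the supports of $g$ and $\bar g$ are disjoint and the contribution is nonpositive. For the adjacent copy they overlap only in the component $\beta_1$, by Step 4. Its contribution is at most $-B_1$, where

$$B_1=\int\big(W\,f*\bar W-W\bar W+TW'\bar W'\big).$$

The copies on the right define $B_2$ symmetrically. Now (3) yields

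$$B_1+B_2\le k\,|e_{\beta_2}-e_{\beta_1}|^2. \tag{13}$$

We claim that

$$B_i>0,\qquad\text{and}\qquad H-\kappa_{\beta_i}\le CwB_i\ \text{ if }\beta_1\ne\beta_2. \tag{14}$$

It suffices to treat $i=1$. Write $\beta=\beta_1$.

*Pure cut.* Here

$$B_1=\tfrac12\int_0^\infty e^{-t}W(p_1+t)\,dt\int_0^\infty e^{-t}\bar W(p_1-t)\,dt>0.$$

At any point with $x_\beta=1$ we have $H-\kappa_\beta=\frac12(F+F'-e_\beta)\cdot(F-F'-e_\beta)$. By (4),

$$0\le H-\kappa_\beta\le(1-F_\beta-F_\beta')(1-F_\beta+F_\beta'). \tag{15}$$

If $\beta_2\ne\beta$, then $W\ge1-x_\beta$ to the right of $p_1$ and $\bar W\ge1-x_\beta$ to its left. So the right side of (15) is at most $2B_1$.

*Cut that is not pure.* Let $D=\{|s|\le1/2\}$. Derivatives are taken in $r$. We call a term negligible if it is $O(e^{-c/\omega})$; such terms are $o(\varepsilon^2)$.

On $|s|\le2$ we have $W=x_\gamma$ and $\bar W=x_\alpha$. On $D$, the difference $f*\bar W-F_\alpha$ is negligible. So are $Z=1-F_\alpha-F_\beta-F_\gamma$ and $Z'$. Furthermore $x_\gamma$ vanishes at the left end of $D$, and $F_\alpha,F_\alpha'$ are negligible at the right end. Drop the nonnegative part of $B_1$ outside $D$ and integrate by parts. Up to negligible terms,

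$$B_1\ge\int_D\big(x_\gamma F_\alpha''+Tx_\gamma'x_\alpha'\big)=-\int_Dx_\gamma'Y_\alpha'.$$

Almost everywhere, the integrand vanishes where $\gamma$ is inactive. Where $\alpha$ and $\gamma$ are both active, (6) gives $Y_\alpha'=u'=-Z'/3$, which is negligible.

It remains to treat the set where $\alpha$ is inactive. There $\gamma$ is active, and almost everywhere

$$Y_\alpha'=F_\alpha',\qquad 2Tx_\gamma'=2F_\gamma'+F_\alpha'+Z'.$$

From $F_\alpha\le\kappa_\alpha+u$ and $F_\alpha+2u\le\varepsilon$ we get $|F_\alpha'|\le F_\alpha\le\varepsilon/3+o(\varepsilon)$. Where $\gamma$ first becomes active, $\varepsilon/5\le F_\gamma\le\varepsilon$, and $F_\gamma-F_\gamma'$ is negligible by (4). Both $F_\alpha$ and $F_\gamma$ are convex on $D$ by (11). It follows that $x_\gamma'\ge F_\gamma'/8$ on the set in question, and that the positive part of $F_\alpha'$ is negligible on $D$.

Let $b$ be the right end of the active set of $\alpha$ in $D$. Since $F_\alpha(b)\ge\varepsilon/5$, integration to the right of $b$ gives

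$$B_1\ge\varepsilon F_\gamma'(b)/50>0.$$

Integrating (11) from the point where $\gamma$ first becomes active gives $F_\gamma'(b)^2\ge c\varepsilon F_\gamma(b)$, where $F_\gamma(b)\ge\varepsilon/5$. Finally we evaluate $H$ at $b$, using $|F-x|\le8\varepsilon$ and $x_\gamma\le2F_\gamma$:

$$H-\kappa_\beta\le C\varepsilon F_\gamma(b)\le CF_\gamma'(b)^2\le C\sqrt\varepsilon\,F_\gamma'(b)\le CwB_1.$$

This proves (14).

**Step 6: conclusion.** By (13) and (14), no layer has two humps, and every nonzero layer has $m_\beta\ge H/k-Cw$. Then (12) gives the statements about arcs in ii).

The heaviest layer has mass at least $\ell\ge w/(C\eta)$. Its hump is therefore pure, and (15) gives $H\ge k\ell$. Hence every nonzero layer equals 1 on an arc of length at least $\ell-Cw\ge\ell/2$. At the midpoint of this arc, (4) and (15) give $0\le H-km_\beta\le e^{-\ell/2}$. This proves ii).

For iii), discard the zero layers. Subtract the smallest remaining $\kappa_\alpha$ from all $\kappa_\alpha$ and add it to $u$. Equation (2) is unchanged, and the proof of the first inequality in (10) still applies. It gives $F_\alpha'^2\le2U(F_\alpha)+2e^{-\ell/2}$. Since $F_\alpha$ has one peak,

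$$\int F_\alpha'^2\le\sigma+3e^{-\ell/4}.$$

Insert this into (9), together with $H\le k\ell+e^{-\ell/2}$ and $I\ge kN^2/(2n)$. ∎

### A.4 The Energy Barrier

**Lemma 5.** *Let $N\ge2$. Let $m^*$ have $n$ entries equal to $\ell=N/n$ and all others zero, with $k\ell\le\varepsilon/4$. Every state with $|m-m^*|\le1/2$ satisfies*

$$E_T(x)\ge\frac{kN^2}{2n}+\frac k2|m-m^*|^2.$$

*If $n\ge2$ and $\ell\ge Cw$, then $n\sigma-CNe^{-c\ell}$ may be added to the right side.*

*Proof.* Since $\langle x_\alpha,F_\alpha\rangle\le\|x_\alpha\|^2$ and $F_\alpha\le m_\alpha$, we have

$$\Phi(x_\alpha)\ge\tfrac\varepsilon2\big(m_\alpha-\langle x_\alpha,F_\alpha\rangle\big)\ge\tfrac\varepsilon2m_\alpha(1-m_\alpha).$$

Let $\mu$ be the total mass of the layers with $m_\alpha^*=0$. These layers contribute at least $\varepsilon\mu/4$. This absorbs the negative term in

$$I=\frac{kN^2}{2n}-k\ell\mu+\frac k2|m-m^*|^2.$$

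For the last statement we show that each other layer has $\Phi(x_\alpha)\ge\sigma-Ce^{-c\ell}$, by the method of Modica & Mortola (1977). We may assume $\Phi(x_\alpha)\le\sigma$. By (5), the sets $D^+=\{F_\alpha>\frac12\}$ and $D^-=\{F_\alpha<\frac12\}$ then both have measure at least $\ell-33w$.

Put $b=U(\max F_\alpha)$, so that $U(F_\alpha)\ge b$ on $D^+$. Then

$$\int_{D^+}\big(\tfrac12F_\alpha'^2+V\big)\ge b|D^+|+2\int_{1/2}^1\sqrt{2(U-b)^+}\ge\frac\sigma2+b\Big(|D^+|-Cw-C\log\frac1b\Big).$$

The last step uses $\sqrt U-\sqrt{(U-b)^+}\le\min(\sqrt U,b/\sqrt U)$ and (5). Minimizing over $b$ gives at least $\sigma/2-Ce^{-c\ell}$. The set $D^-$ is treated symmetrically. ∎

### A.5 Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Fix $\eta\le\min(\eta_0,1/8)$ so small that Theorem 3 i) implies $\ell\ge2w$ and the condition $\ell\ge Cw$ of Lemma 5. By Lemma 4, choose $A$ so that both hypotheses of Theorem 3 hold whenever $\varepsilon_i\ge Ak\ell_0$. Then take $C_0$ large.

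Let $j$ be the first such index. If there is none, there is nothing to prove. We have $\varepsilon_j\le2Ak\ell_0$. Let $x^j$ have $n$ nonzero layers and put $\ell=N/n$. From $kN\ell/2\le I\le\eta N\varepsilon_j$ we get

$$k\ell\le\varepsilon_j/4,\qquad \ell\le A\ell_0.$$

So $n\ge2$, and Theorem 3 applies. We have $\ell\ge N/L$ and $\ell\ge\varepsilon_j^{-1/2}$, and hence $\ell\ge\ell_0/A$.

Since $N\le1/k$ and $k\le C_0^{-3/2}$, all the error terms $CNe^{-c\ell}$ are below $k/100$. In particular, the mass vector of $x^j$ is within $1/2$ of the corresponding $m^*$.

Suppose inductively that $i\ge j$ and that $x^i$ has the same $n$ nonzero layers. By Theorem 3 iii), the step bound and the monotonicity of $\sigma$, the connected set joining $x^i$ to $x^{i+1}$ has energy at most

$$n\sigma(T_{i+1})+\frac{kN^2}{2n}+\frac k{25}.$$

By Lemma 5, states with $|m-m^*|=1/2$ have energy at least

$$n\sigma(T_{i+1})+\frac{kN^2}{2n}+\frac k8-\frac k{100}.$$

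The masses are weakly continuous, so $|m(x^{i+1})-m^*|<1/2$. By Theorem 3, each nonzero layer of $x^{i+1}$ has mass at least 1. Its nonzero layers are therefore again the same $n$ layers. Theorem 3 ii) now gives both assertions. ∎

*Proof of Theorem 1.* Let $i$ be the first index with $\varepsilon_i\ge4kN$. Then $\varepsilon_i\le17/N^2<4\pi^2/(N^2+4\pi^2)$. So $Q$ is positive definite on functions of mean zero, and (7) shows that $x^i$ is constant. If two layers were active, the constant perturbation $e_\alpha-e_\beta$ would violate (3). Hence $x^i$ is a single group.

At each later step apply Lemma 5 with $n=1$. The barrier $k/8$ keeps the masses within $1/2$ of $m^*$. In that set the single group is the only state of energy at most $kN^2/2$. ∎

## Appendix B: Proof of Corollaries

*Proof of Corollary 1.* For $\varepsilon\ge1/2$ every layer satisfies

$$\Phi(x_\alpha)\ge\tfrac1{64}\min(1,m_\alpha,N-m_\alpha). \tag{16}$$

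If $F_\alpha$ never equals $1/2$, this follows from the last bound in (5) and its mirror image. Otherwise $F_\alpha\in[\frac14,\frac34]$ on an interval of length 1, and there $U(F_\alpha)\ge\varepsilon/32$.

i) Put $\mu=N-\max m_\alpha$. Then $\sum\Phi(x_\alpha)\ge\min(1,\mu)/64$, while $I\ge kN^2/2-kN\mu\ge kN^2/2-kN^2\min(1,\mu)$.

ii) Distinguishing $m_\alpha\le1$, $1<m_\alpha\le N/2$ and $m_\alpha>N/2$, we find $\Phi(x_\alpha)+km_\alpha^2/2\ge m_\alpha\sqrt k/64$. This gives the lower bound. A hard assignment to $n$ equal arcs has energy at most $n/2+kN^2/(2n)$. Take $n=\lceil N\sqrt k\rceil$.

iii) By Theorem 2, $n\asymp Nk^{1/3}$. The lower bound follows from (16) and the upper bound from Theorem 3 iii).

iv) Theorem 2 with inhibition $k^{3/2}$ gives $n\asymp N\sqrt k$ layers with masses $\asymp k^{-1/2}$. Theorem 3 iii) bounds $\sum\Phi(x_\alpha)$ by $CN\sqrt k$, and also $\frac k2|m|^2\le CN\sqrt k$. ∎

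*Proof of Corollary 2.* Suppose the statement fails along runs with $M,J\to\infty$. Their states satisfy the discrete form of (2) with $u=J(\sum x_\alpha-1)$. Evaluating it at a column of largest total activity shows that the activities are uniformly bounded. The feedbacks are then uniformly Lipschitz on the grid. Along a subsequence they converge uniformly at each of the finitely many temperatures. By (2), so do $u$ and $x$.

The limits are states satisfying (2). The energies converge, since the penalty equals $\int u^2/(2J)$. Condition (3) passes to the limit through cell averages of bounded perturbations supported where the limiting activities are bounded away from zero. Such perturbations are dense among the admissible ones.

The connecting sets are bounded in $L^2$. Along a further subsequence their closures converge, in the Hausdorff sense for the weak topology, to connected sets. The penalty forces $\sum x_\alpha=1$ on these sets, and weak lower semicontinuity preserves the energy bound.

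The limit is thus a slow annealing run, and Theorem 2 applies to it. The masses converge. The layers that vanish in the limit are eventually inactive, because their feedback tends to zero while the limiting $u$ is at least $\varepsilon/5$. This contradicts the choice of the sequence. ∎
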